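\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\DeclareMathOperator{\Argmin}{Argmin}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\vspace{2mm}}

\title{\small\bf A SHORT PROOF OF CONTINUITY FOR KRUK'S GREEDY MAXIMIZER}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In his study of resource sharing networks, Kruk introduced a vector $F(t)$ which maximizes its successive minima under time-dependent capacity constraints. He proved that $F$ is continuous if the continuous load functions in these constraints are strictly increasing wherever they are positive. We give a short, self-contained proof of this theorem. It rests on one inequality comparing the maximizers at two arbitrary times. The inequality also gives an explicit modulus of continuity for the loads, which does not need strict monotonicity. As by-products, we recover monotonicity of $F$ near $t=0$ for locally linear load functions, and we show that it can fail for $C^1$ ones.
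\end{abstract}

\section{Introduction}

Fluid models of resource sharing networks with Earliest Deadline First service can be described by their frontiers, which mark the most urgent work still waiting on each route. Kruk \cite{K,K2} determines these frontiers by means of a mapping $F:[0,\infty)\to\R^I$, whose value at $t$ solves a greedy maximization problem. The basic regularity result for this mapping, Theorem 4.2 of \cite{K}, says that $F$ is continuous if each load function in the constraints is strictly increasing from the point where it leaves zero.

The proof in \cite{K}, the only one known to us, follows an algorithm which computes $F(t)$ in stages. Stages can split or merge as $t$ varies. Hence those at times $t_n\to t_0$ have to be matched with those at $t_0$, and this takes an induction with many cases, filling the appendix of that paper.

Our proof uses neither the algorithm nor sequences of times. First we note that each coordinate of a maximizer either equals its upper bound or is held back by a saturated resource. Then we take the maximizers $a$ and $b$ at any two times and order the routes by the numbers $\min(a_i,b_i)$. Subtracting two capacity constraints shows that the change of load on a route is at most the change in the data plus the changes on the earlier routes. Continuity follows.

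The first step adapts the classical bottleneck characterization of max-min fair rates, see Jaffe \cite{Ja} and Bertsekas and Gallager \cite[Section 6.5]{BG}. Max-min fairness with nonlinear utilities was considered by Cao and Zegura \cite{CZ}, and the connection with lexicographic orderings is discussed by Radunovi\'c and Le Boudec \cite{RL}. The second step has precedents in the classical linear setting. Afek, Mansour and Ostfeld \cite{AMO} studied how a change of one max-min fair rate is amplified in the others. Ros-Giralt et al.\ \cite{RG} propagate infinitesimal perturbations through the bottlenecks in the order of increasing rates, and obtain an exponential bound on the resulting derivatives. What we add is a comparison that is symmetric in the two maximizers. It applies to nonlinear loads and to finite perturbations, and it needs no relation between the bottlenecks at the two times. No result from the papers cited above is used in our proofs.

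\subsection{Notation}

The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $x^+=x\vee0$. On vectors, these operations and the relation $\le$ act coordinate by coordinate. The smallest coordinate of $a\in\R^n$ is $\min a$, and $\Argmin a$ is the set of indices at which it is attained. All references to \cite{K} are to its arXiv text of February 2019.

\section{The mapping $F$}

\subsection{The ordering}

We begin with Definition 2.1 of \cite{K}, which is recursive in the dimension.

\begin{definition}\label{d.order}
On $\R$, the relation $\eqslantless$ coincides with $\le$. On $\R^n$, $n\ge2$, the statement $a\eqslantless b$ means that one of the following is true:
\begin{itemize}
\item[(i)] $a=b$;
\item[(ii)] $\min a<\min b$;
\item[(iii)] the minima are equal and $\Argmin b\subsetneq\Argmin a$;
\item[(iv)] the minima are equal, both are attained exactly on a set $M\subsetneq\{1,\dots,n\}$, and $(a_k)_{k\notin M}\eqslantless(b_k)_{k\notin M}$.
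\end{itemize}
\end{definition}

We write $a\prec b$ if $a\eqslantless b$ and $a\ne b$. An element $a$ of a set $A$ is \emph{maximal} if no $b\in A$ satisfies $a\prec b$. The next lemma says that raising a coordinate is an improvement, even at the expense of larger coordinates.

\begin{lemma}\label{l.order}
Let $a,b\in\R^n$ and let $a_i<b_i$ for some $i$. If $b_k=a_k$ for every $k$ such that $b_k\le a_i$, then $a\prec b$.
\end{lemma}

\begin{pf}
We use induction on $n$, the case $n=1$ being trivial. If $\min a<\min b$, then (ii) applies. Otherwise $\min b\le\min a\le a_i$, so $a_k=b_k$ for all $k\in\Argmin b$. Hence $\min a=\min b$, $\Argmin b\subseteq\Argmin a$ and $i\notin\Argmin b$. If the inclusion is proper, then (iii) applies. If not, delete the coordinates in $\Argmin b$ from both vectors. The shorter vectors satisfy the assumptions of the lemma, so (iv) applies.
\end{pf}

\subsection{The maximization problem}\label{ss.problem}

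The following assumptions, taken from \cite{K}, hold throughout. The set of routes is $\bI=\{1,\dots,I\}$ and the set of resources is $\bJ=\{1,\dots,J\}$. The routes using resource $j$ form a set $G_j\subseteq\bI$. The sets $G_j$ are distinct and nonempty, and they cover $\bI$. Each route $i$ has a continuous, nondecreasing load function $h_i:\R\to[0,\infty)$ such that $h_i(x)\to\infty$ as $x\to\infty$ and
\[
x_i^*:=\sup\{x: h_i(x)=0\}\in(-\infty,0].
\]
We put $x^*=(x_i^*)_{i\in\bI}$.

\begin{definition}\label{d.F}
For $t\ge0$, let $F(t)$ be the maximal element of
\[
A_t=\Big\{a\in\R^I:\ a_i\le t\ \text{ for } i\in\bI,\quad \sum_{k\in G_j}h_k(a_k)\le t\ \text{ for } j\in\bJ\Big\}.
\]
\end{definition}

In \cite{K}, existence and uniqueness of this element come from the algorithm. To keep the paper self-contained, we prove them directly in Section \ref{ss.well}. Our lemmas do not depend on either fact.

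\subsection{Overview of the results}

Section \ref{s.bottle} shows that maximal elements have bottlenecks. Section \ref{s.cont} contains the comparison inequality and our main result, Theorem \ref{t.main}, which includes Theorem 4.2 of \cite{K}. Its proof needs only Lemmas \ref{l.order}, \ref{l.bottle} and \ref{l.compare}. Kruk's Lipschitz continuity theorem, for $h_i$ that are bi-Lipschitz on $[x_i^*,\infty)$, follows with an explicit constant. Section \ref{s.mono} is a supplement, in which the same inequality is applied to monotonicity of $F$ near zero.

\section{Bottlenecks}\label{s.bottle}

\begin{definition}\label{d.blocked}
Let $a\in A_t$. A resource $j$ is a bottleneck of route $i$ if $i\in G_j$ and
\begin{equation}\label{e.bottle}
\sum_{k\in G_j}h_k(a_k\wedge a_i)=t.
\end{equation}
The vector $a$ is blocked in $A_t$ if every route $i$ with $a_i<t$ has a bottleneck.
\end{definition}

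In words, a bottleneck of $i$ is saturated even after all coordinates are cut down to the level $a_i$.

\begin{lemma}\label{l.bottle}
Let $t\ge0$ and let $a$ be a maximal element of $A_t$. Then
\begin{itemize}
\item[(a)] $h_i(x)>h_i(a_i)$ whenever $a_i<x\le t$; in particular, $a\ge x^*$;
\item[(b)] $a$ is blocked in $A_t$.
\end{itemize}
\end{lemma}

\begin{pf}
(a) Otherwise, replacing $a_i$ by $x$ gives a vector $b\in A_t$, and $a\prec b$ by Lemma \ref{l.order}. Since $x_i^*\le t$ and $h_i(x_i^*)=0$, it follows that $a_i<x_i^*$ is impossible.

(b) Suppose that $a_i<t$ and that $i$ has no bottleneck. For $x\in(a_i,t]$, define
\[
b_i=x,\qquad b_k=a_k\wedge x\quad\text{for } k\ne i.
\]
If $i\notin G_j$, then $\sum_{k\in G_j}h_k(b_k)\le\sum_{k\in G_j}h_k(a_k)\le t$. If $i\in G_j$, then
\[
\lim_{x\downarrow a_i}\sum_{k\in G_j}h_k(b_k)=\sum_{k\in G_j}h_k(a_k\wedge a_i)<t.
\]
Thus $b\in A_t$ for $x$ close to $a_i$. But $a\prec b$ by Lemma \ref{l.order}, a contradiction.
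\end{pf}

\section{Continuity}\label{s.cont}

\subsection{The comparison inequality and the main theorem}

We measure the change in the data between times $s,t\ge0$ by
\[
\delta(s,t)=|t-s|\vee\max_{k\in\bI}|h_k(t)-h_k(s)|.
\]
This quantity vanishes for $s=t$ and tends to zero as $s\to t$.

\begin{lemma}\label{l.compare}
If $a$ is blocked in $A_s$ and $b$ is blocked in $A_t$, then
\[
|h_i(b_i)-h_i(a_i)|\le 2^{I-1}\delta(s,t),\qquad i\in\bI.
\]
\end{lemma}

\begin{pf}
Put $\delta=\delta(s,t)$, $d_i=|h_i(b_i)-h_i(a_i)|$ and $m_i=a_i\wedge b_i$. Relabel the routes so that $m_1\le\dots\le m_I$. It is enough to show that
\begin{equation}\label{e.key}
d_i\le\delta+\sum_{k<i}d_k,\qquad i\in\bI,
\end{equation}
because this gives $d_i\le2^{i-1}\delta$ by induction.

Fix $i$. Exchanging $(a,s)$ with $(b,t)$ does not change $\delta$, $d_k$ or $m_k$, so we may assume that $m_i=a_i\le b_i$. If $a_i=s$, then $d_i\le h_i(t)-h_i(s)\le\delta$. Otherwise, let $j$ be a bottleneck of $i$ for $a$. Subtracting its defining equation from the $j$-th constraint on $b$, we get
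\[
\sum_{k\in G_j}\big[h_k(b_k)-h_k(a_k\wedge a_i)\big]\le t-s\le\delta.
\]
The term with $k=i$ equals $d_i$. A term with $k>i$ is nonnegative, since $b_k\ge m_k\ge a_i$. A term with $k<i$ is at least $h_k(b_k)-h_k(a_k)\ge-d_k$. This proves \eqref{e.key}.
\end{pf}

\begin{theorem}\label{t.main}
Under the assumptions of Section \ref{ss.problem},
\begin{equation}\label{e.main}
|h_i(F_i(t))-h_i(F_i(s))|\le2^{I-1}\delta(s,t),\qquad s,t\ge0,\quad i\in\bI.
\end{equation}
If $h_i$ is strictly increasing on $[x_i^*,\infty)$, then $F_i$ is continuous on $[0,\infty)$. In particular, if this holds for all $i\in\bI$, then $F$ is continuous on $[0,\infty)$.
\end{theorem}

\begin{pf}
Lemmas \ref{l.bottle}(b) and \ref{l.compare} give \eqref{e.main}, so $h_i\circ F_i$ is continuous. If $h_i$ is strictly increasing on $[x_i^*,\infty)$, its restriction to this half-line has a continuous inverse $g_i:[0,\infty)\to[x_i^*,\infty)$. By Lemma \ref{l.bottle}(a), $F_i\ge x_i^*$. Hence $F_i=g_i\circ(h_i\circ F_i)$ is continuous.
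\end{pf}

The following is a quantitative form of Theorem 5.4 of \cite{K}.

\begin{corollary}\label{c.Lip}
Let $0<c\le C<\infty$ and suppose that $c(y-x)\le h_i(y)-h_i(x)\le C(y-x)$ for all $i\in\bI$ and $x_i^*\le x\le y$. Then
\[
|F_i(t)-F_i(s)|\le\frac{2^{I-1}(C\vee1)}{c}\,|t-s|,\qquad s,t\ge0,\quad i\in\bI.
\]
\end{corollary}

\begin{pf}
Since $s,t\ge0\ge x_k^*$ for all $k$, we have $\delta(s,t)\le(C\vee1)|t-s|$. Since $F_i\ge x_i^*$, the left-hand side of \eqref{e.main} is at least $c|F_i(t)-F_i(s)|$.
\end{pf}

\begin{example}
{\rm
Strict monotonicity cannot be dropped from the second assertion of Theorem \ref{t.main} (compare \cite[Example 4.1]{K}). Take $I=J=1$ and $h_1(x)=2(x^+\wedge1)+2(x-2)^+$. Then $F_1(t)$ equals $t/2$ on $[0,2)$ and $t/2+1$ on $[2,\infty)$. The load $h_1(F_1(t))=t$ remains continuous, as \eqref{e.main} requires.
}
\end{example}

\subsection{Existence and uniqueness of the maximizer}\label{ss.well}

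Here we check that Definition \ref{d.F} makes sense. Fix $t\ge0$.

If $a$ and $b$ are maximal in $A_t$, then Lemma \ref{l.bottle}(b) and Lemma \ref{l.compare} with $s=t$ give $h_i(a_i)=h_i(b_i)$ for all $i$. By Lemma \ref{l.bottle}(a), $a=b$.

For existence we use the usual lexicographic argument. Let $a^\uparrow$ be the nondecreasing rearrangement of $a$. If $a\prec b$, then $a^\uparrow$ is lexicographically strictly smaller than $b^\uparrow$. Indeed, for $n=1$ and in case (ii) of Definition \ref{d.order} the first entry decides, in case (iii) the entry number $|\Argmin b|+1$ decides, and case (iv) follows by induction on the dimension.

The set $K=\{a\in A_t:a\ge x^*\}$ is compact and contains $x^*$. By maximizing the continuous functions $a^\uparrow_1,\dots,a^\uparrow_I$ one after another, we find $a\in K$ for which $a^\uparrow$ is lexicographically greatest. For any $b\in A_t$, we have $b\vee x^*\in K$ and $b^\uparrow\le(b\vee x^*)^\uparrow$. So $b^\uparrow$ does not exceed $a^\uparrow$ lexicographically, and $a\prec b$ is impossible. Thus $a$ is maximal in $A_t$.

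\section{Monotonicity}\label{s.mono}

Lemma \ref{l.compare} with $s=t$ allows us to verify a guess for $F(t)$:
\begin{equation}\label{e.verify}
b\text{ is blocked in }A_t\quad\Longrightarrow\quad h_i(b_i)=h_i(F_i(t))\ \text{ for all } i\in\bI.
\end{equation}
We give two applications.

\subsection{The linear case}

The next result was obtained in \cite[Section 5.1]{K} by a recursive computation of the slopes of $F$. If the slopes themselves are not required, a scaling argument is sufficient.

\begin{theorem}\label{t.lin}
Suppose that, for each $i\in\bI$, there is $\rho_i>0$ such that $h_i(x)=\rho_i(x-x_i^*)^+$ in a neighbourhood of $x_i^*$. Then $F$ is affine and nondecreasing on $[0,T]$ for some $T>0$.
\end{theorem}

\begin{pf}
Choose $\gamma>0$ so that the formula for each $h_i$ holds on $(-\infty,x_i^*+\gamma]$, and so that distinct numbers among $x_1^*,\dots,x_I^*,0$ differ by at least $\gamma$. Fix $0<T<\gamma\min_i\rho_i$. Since $h_i(F_i(t))\le t$, we have
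\begin{equation}\label{e.range}
x_i^*\le F_i(t)<x_i^*+\gamma,\qquad 0\le t\le T,\quad i\in\bI.
\end{equation}
Let $a=F(T)$, $\theta\in[0,1]$ and $b=(1-\theta)x^*+\theta a$. Then $b_k\le\theta T$ and $h_k(b_k)=\theta h_k(a_k)$ for all $k$, so $b\in A_{\theta T}$. We check that $b$ is blocked in this set.

If $a_i=T$, then $x_i^*>-\gamma$ by \eqref{e.range}, so $x_i^*=0$ and $b_i=\theta T$. Otherwise, let $j$ be a bottleneck of $i$ for $a$. Since $a\in A_T$, equation \eqref{e.bottle} forces $\sum_{k\in G_j}h_k(a_k)=T$, and it forces $a_k\le a_i$ for each $k\in G_j$ with $a_k>x_k^*$. For such $k$ we have $x_k^*<a_i<x_i^*+\gamma$, hence $x_k^*\le x_i^*$, and therefore $b_k\le b_i$. For the other $k\in G_j$, $h_k(b_k)=0$. Consequently,
\[
\sum_{k\in G_j}h_k(b_k\wedge b_i)=\sum_{k\in G_j}h_k(b_k)=\theta T,
\]
and $b$ is blocked. By \eqref{e.verify} and \eqref{e.range}, $F(\theta T)=x^*+\theta(a-x^*)$, where $a-x^*\ge0$.
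\end{pf}

\subsection{Lack of local monotonicity in the $C^1$ case}

Section 5.3 of \cite{K} asserts that $F$ is also nondecreasing near zero if $h_i\in C^1([x_i^*,\infty))$ and $h_i'(x_i^*)>0$ for all $i$. The next example shows that this assertion, which plays no part in the continuity theorem, needs an additional assumption. The network is the second one from \cite[Example 5.5]{K}.

\begin{example}\label{ex.C1}
{\rm
Let $\eta(0)=0$ and $\eta(y)=\frac18y^3\sin^2(1/y)$ for $y>0$. Then
\[
\eta'(y)=\tfrac18\big(3y^2\sin^2(1/y)-y\sin(2/y)\big),\qquad y>0,
\]
so $\eta\in C^1([0,\infty))$, $\eta'(0)=0$ and $|\eta'|\le5/8$. Take five routes and three resources, with $G_1=\{1,3\}$, $G_2=\{2,4\}$, $G_3=\{3,4,5\}$. Writing $y=(x+1)^+$, put
\[
h_1(x)=y+\eta(y),\quad h_3(x)=y-\eta(y),\quad h_2(x)=h_4(x)=y,\quad h_5(x)=x^+.
\]
Each $h_i$ is $C^1$ on $[x_i^*,\infty)$, with derivative in $[3/8,13/8]$. For $0\le t\le2$, let
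\[
b_1=b_2=b_3=b_4=t/2-1,\qquad b_5=\eta(t/2).
\]
Then $b\ge x^*$, $b_1\le0\le b_5\le t$, and all three capacity constraints hold with equality. Resource 1 is a bottleneck of routes 1 and 3, resource 2 of routes 2 and 4, and resource 3 of route 5. By \eqref{e.verify}, $F(t)=b$. In particular, $F_5(t)=\eta(t/2)$ vanishes at the points $t=2/(n\pi)$, $n\ge1$, and is positive between them. Hence there is no $T>0$ for which $F$ is nondecreasing on $[0,T]$.
}
\end{example}

\section{Further research directions}

We have not tried to optimize the constant $2^{I-1}$. Only routes that share a resource with $i$ are needed in the sum in \eqref{e.key}, which suggests looking for better bounds in sparse networks. In view of Example \ref{ex.C1}, it would also be useful to know for which network topologies $C^1$ load functions with positive derivatives do give monotonicity near zero.

\end{document}
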